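\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\fn}{f_{\mathrm{nyq}}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Asymptotically Minimal Linear Sampling Rate for Blind Sensing of Noisy Gaussian Multiband Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blind sub-Nyquist converters are designed against a noise-free rate bound, yet they are judged by their miss and false alarm probabilities in noise. We determine the minimal sampling rate for prescribed exponents of these probabilities. The model has independent Gaussian Fourier coefficients, a known common in-band signal-to-noise ratio (SNR), and white noise added before sampling. The converter may take arbitrary linear samples of the same waveform, each chosen from the earlier ones. As the number of channels and their time--bandwidth product grow, the minimal fraction of the Nyquist rate has an explicit form. We attain it with a feedback-correlation wideband converter (FCWC), which uses its own aliased output as a measurement waveform. At every SNR and occupancy, one seventh of the Nyquist rate suffices to approach the Chernoff exponent of Nyquist sampling, whereas a converter without feedback needs the full rate. We also find the exact limit without feedback for equal exponents, and extend the feedback limit to a bounded number of subbands with arbitrary edges and a known minimum width. For estimating unknown channel powers, a fraction $\rho$ of the Nyquist rate has optimal limiting efficiency $\rho$ without feedback and $2\rho-\rho^2$ with it.
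\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ideband} receivers must find a few transmissions in a frequency range too wide to digitize at its Nyquist rate $\fn$. Multi-coset samplers~\cite{VB} and the modulated wideband converter (MWC)~\cite{MWC} lower the rate by aliasing the spectrum. If the occupied bandwidth is $\mathcal B\le\fn/2$ and its location is unknown, stable recovery from sampling times fixed in advance requires the rate $2\mathcal B$~\cite{ME}.

Xiao and Wang~\cite{XW} reach this rate with the dual-frequency aliasing wideband converter (DAWC). It keeps a narrow comb of frequencies, aliases the comb to locate the subbands, and then resamples what it has found. The last step is feedback, which the bound $2\mathcal B$ does not cover. Moreover, the noise-free analysis allows the comb to be arbitrarily narrow. What limits its width is noise, and accordingly the experiments in~\cite{XW} plot detection and false alarm probabilities against the rate. This raises the question of what the minimal rate is for a given reliability, when any linear architecture and any feedback are allowed.

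Earlier work treats restricted architectures or other criteria. For converters without feedback, noise folding~\cite{AE}, power spectrum identifiability~\cite{CE} and the minimax capacity loss~\cite{CGE} have been studied. Chernoff bounds for a given sensing matrix appear in~\cite{TN}. Cho, Xu and Lai~\cite{CXL} characterize the error exponent of given mixed observations and optimize it in special cases. A second line of work allows feedback but samples one channel at a time~\cite{TCW,MN}. There, as in Chernoff's theory~\cite{Ch}, the value of a sample is the Kullback--Leibler (KL) divergence between the two hypotheses, and Malloy and Nowak~\cite{MN} establish the corresponding sharp threshold. The bounds of~\cite{ACD} cover arbitrary adaptive linear measurements, but with noise added after measurement. To our knowledge, the exact limit over all linear converters with noise at the input has not been determined.

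In this paper, we determine it for Gaussian signals with known in-band SNR $\gamma$, in the limit of many channels with $n\to\infty$ Fourier coefficients each. Suppose that the miss and false alarm probabilities must be at most $e^{-nE_m}$ and $e^{-nE_f}$, with exponents that Nyquist sampling can exceed. Suppose also that occupied channels must be reconstructed with normalized error at most $d$. Up to $o(\fn)$, the minimal rate is
\begin{equation}\label{eq:main}
\begin{split}
R^*(\mathcal B)={}&(\fn-\mathcal B)\,\Phi_0^{-1}(E_m)\\
&+\mathcal B\max\{\Phi_1^{-1}(E_f),\,1-d\},
\end{split}
\end{equation}
where, with $\kappa=1+\gamma$ and $0\le u\le1$,
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi_0(u)&=\log(1+\gamma u)-\gamma u/\kappa,\\
\Phi_1(u)&=\gamma u+\log(1-\gamma u/\kappa).
\end{split}
\end{equation}
At low rates, a sample is worth the \emph{sum} of the two KL divergences between the hypotheses. The converter that attains this value first aliases the spectrum. It then takes one further sample per channel, using the aliased output as the measurement waveform.

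The same method treats finitely many subbands with arbitrary edges and a minimum width. It also shows that, at low rates, feedback doubles the information per sample about unknown channel powers. For comparison, we solve the detection problem without feedback when $E_m=E_f$. In that class a comb followed by aliasing, the front end of the DAWC, is asymptotically optimal.

Several of our tools are classical. We guess and then verify, as in~\cite{Ch,YI}. We use the Gaussianity of posteriors under adaptive linear queries, which is also used for a scale test in~\cite{LW}, and the missing information principle~\cite{OW}. The converse without feedback uses a trace identity from multiuser detection~\cite{TH,VAT}.

Section II gives the model and the lower bound. Section III constructs the FCWC, and Section IV treats converters without feedback. Section V evaluates the formulas and Section VI concludes.

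\section{BACKGROUND AND PROBLEM FORMULATION}

\subsection{Notations}
Logarithms are natural and $[L]=\{1,\dots,L\}$. The $j$-th row of $\mb X$ is $\mb X^j$, and $\mb X^U$ consists of the rows in $U$. We write $\langle\mb A,\mb X\rangle=\tr(\mb A^H\mb X)$, and $\|\cdot\|$ is the associated norm. For an orthogonal projection $\mb Q$, put $\mb Q^\perp=\mb I-\mb Q$. The circular complex Gaussian law is $\CN$. For $a>-1$, $a\ne0$, define
\[
\phi_a(u)=\log(1+au)-\frac{au}{1+a},\qquad 0\le u\le1 .
\]
This function is strictly increasing and strictly concave. With $a_0=\gamma$ and $a_1=-\gamma/\kappa$, we have $\Phi_i=\phi_{a_i}$. The Chernoff information between $\CN(0,1)$ and $\CN(0,1+g)$ is
\[
C(g)=\max_{0\le t\le1}C_t(g),\quad C_t(g)=\log\frac{1+tg}{(1+g)^t}.
\]

\subsection{Signal Model and Sub-Nyquist Sampling Schemes}
Divide the Nyquist band into $L$ channels of width $B=\fn/L$. Over a window of length $T$, each channel has $n=BT$ Fourier coefficients. They form a row of $\mb X\in\mathbb C^{L\times n}$. Let $S\subseteq[L]$ be the unknown set of occupied channels, so that $\mathcal B=|S|B$. Under $\PP_S$ the entries are independent, with
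\begin{equation}\label{eq:model}
\mb X_{j,k}\sim\begin{cases}\CN(0,\kappa),&j\in S,\\ \CN(0,1),&j\notin S.\end{cases}
\end{equation}
This is the usual periodic model of a Gaussian multiband signal in white noise.

\begin{definition}
A \emph{linear converter} takes samples $y_i=\langle\mb A_i,\mb X\rangle$, $i\in[m]$. Each $\mb A_i$, and the decision to stop, may depend measurably on the earlier samples and on an independent random seed. All outputs are functions of the \emph{transcript} $\mathcal R$, which consists of the seed and the samples. The rate is $m/T$. The converter is \emph{fixed} if $m$ and the $\mb A_i$ are constants.
\end{definition}

Any arrangement of filters, mixers and ideal samplers with preset waveforms is a fixed converter. With feedback, the converter may return to the same waveform, as the resampling stage of the DAWC does.

For outputs $\hat S$ and $\hat{\mb X}$, define
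\begin{gather*}
P_m=\max_{S,\,j\in S}\PP_S(j\notin\hat S),\qquad
P_f=\max_{S,\,j\notin S}\PP_S(j\in\hat S),\\
\mathrm{NMSE}=\max_{S,\,j\in S}\frac{\E_S\|\hat{\mb X}^j-\mb X^j\|^2}{n\kappa}.
\end{gather*}
Thus the NMSE is measured against the received in-band waveform. The target is
\begin{equation}\label{eq:target}
P_m\le e^{-nE_m},\quad P_f\le e^{-nE_f},\quad \mathrm{NMSE}\le d .
\end{equation}
Here $0<d\le1$, and $d=1$ asks for detection only.

At the Nyquist rate, the Neyman--Pearson test compares $\|\mb X^j\|^2/n$ with a threshold $\tau\in(1,\kappa)$. Put $\psi(t)=t-1-\log t$. The false alarm and miss probabilities of this test are at most $e^{-n\psi(\tau)}$ and $e^{-n\psi(\tau/\kappa)}$, and these exponents are exact. We therefore call $(E_m,E_f)$ \emph{admissible} if, for some $\tau\in(1,\kappa)$,
\begin{equation}\label{eq:adm}
0<E_m<\psi(\tau/\kappa),\qquad 0<E_f<\psi(\tau).
\end{equation}
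Admissibility implies $E_m<\Phi_0(1)$ and $E_f<\Phi_1(1)$. The pair $(E,E)$ is admissible exactly when $0<E<C(\gamma)$.

\subsection{The Lower Bound of Sampling Rate}
A general sample mixes all channels. The next lemma nevertheless divides the cost of a converter among the coefficients, and bounds what each share can buy.

\begin{lemma}\label{lem:info}
Let the entries of $\mb X$ be independent, centered and circular Gaussian under $\PP$, with arbitrary positive variances. For every linear converter with $\E m<\infty$ there are numbers $u_i\in[0,1]$, one per entry, with $\sum_iu_i\le\E m$ and the following properties. Let $J$ be any set of entries of common variance $\sigma^2$, let $\mb x_J$ list them, and let $u_J$ be the average of $u_i$ over $J$.
\begin{enumerate}
\item[(a)] If $\PP'$ multiplies the variance on $J$ by $1+a$, the laws of the transcript satisfy
\[
\mathrm{KL}(\PP_{\mathcal R}\,\|\,\PP'_{\mathcal R})\le|J|\,\phi_a(u_J).
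\]
\item[(b)] Every estimate has $\E\|\hat{\mb x}_J-\mb x_J\|^2\ge|J|\sigma^2(1-u_J)$.
\item[(c)] The variance of $\E[\|\mb x_J\|^2/\sigma^2\mid\mathcal R]$ is at most $|J|(2u_J-u_J^2)$. For a fixed converter it is at most $|J|u_J$.
\end{enumerate}
\end{lemma}
\emph{Proof}: See Appendix~\ref{app:info}.

\begin{theorem}\label{thm:lower}
In model~\eqref{eq:model}, fix $\gamma$, $d$ and admissible exponents. Every linear converter that meets~\eqref{eq:target} satisfies, for every $S$,
\[
\E_S\,m/T\ge R^*(\mathcal B)-o(1)\fn .
\]
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $L$, $S$ and the converter.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:info} to $\PP_S$, and let $u^j$ be the average of the $u_i$ over row $j$. An event with probabilities $p$ and $q$ under two laws forces their divergence to be at least $p\log(1/q)-\log2$. For $j\notin S$, compare $S$ with $S\cup\{j\}$ on the event $\{j\notin\hat S\}$. Part (a) gives
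\[
\Phi_0(u^j)\ge(1-e^{-nE_f})E_m-(\log2)/n .
\]
For $j\in S$, comparison with $S\setminus\{j\}$ on $\{j\in\hat S\}$ gives $\Phi_1(u^j)\ge E_f-o(1)$, and part (b) gives $u^j\ge1-d$. Now use $\E_Sm/T\ge B\sum_ju^j$.
\end{proof}

\section{The Proposed FCWC}

\subsection{The Correlation Step of FCWC}
The proof of Lemma~\ref{lem:info}(a) loses information in two places. One loss vanishes if the posterior covariance of a row is a constant multiple of the identity, and aliasing achieves this. The other vanishes if no uncertainty remains in the direction of the posterior mean. That is a single direction, which suggests spending one further sample on it.

\begin{lemma}\label{lem:frame}
Let $0<u<1$ and $\mu>0$. For all $\ell\ge\ell_0(\mu)$ there is an $\mb A\in\mathbb C^{p\times\ell}$ with orthonormal rows such that $\mb Q=\mb A^H\mb A$ has constant diagonal $p/\ell$ and
\begin{equation}\label{eq:flat}
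|(\mb Q-u\mb I)_{j,k}|\le\mu\quad\text{for all }j,k.
\end{equation}
\end{lemma}
\emph{Proof}: See Appendix~\ref{app:test}.

Let $\mb Z\in\mathbb C^{\ell\times n}$ be a block of the spectrum, scaled so that its entries are believed to have variance one. Sample $\mb Y=\mb{AZ}$ and compute $\mb V=\mb A^H\mb Y=\mb{QZ}$. Now that $\mb V$ is known, $\langle\mb V^j,\mb Z^j\rangle$ is one linear sample. It reveals
\begin{equation}\label{eq:Delta}
\begin{split}
\Delta_j&=2\operatorname{Re}\langle\mb V^j,\mb Z^j\rangle-\|\mb V^j\|^2\\
&=\|\mb Z^j\|^2-\|(\mb Q^\perp\mb Z)^j\|^2 .
\end{split}
\end{equation}
To test variance one against variance $1+a$, put $b=a/(1+a)$ and fix $\eta>0$. We say that row $j$ \emph{passes} if
\begin{equation}\label{eq:pass}
b\,(\Delta_j/n-u)\le\eta .
\end{equation}

\begin{lemma}\label{lem:test}
Fix $a>-1$ with $a\neq0$, $u\in(0,1]$ and $\eta>0$. There is a $c>0$ such that, for every integer $K$ and all sufficiently small $\mu$, the following holds for all $\ell$ and $n$. Let $\mb Q$ be an orthogonal projection satisfying~\eqref{eq:flat}. Let $\mb Z$ have independent centered circular Gaussian entries. Suppose that their variances equal $1$ outside a set $D$ of at most $K$ rows, and lie between $1$ and $1+a$ in those rows.
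\begin{enumerate}
\item[(i)] If all entries in the rows $U\subseteq D$ have variance $1+a$, these rows all pass with probability at most $e^{-n|U|(\phi_a(u)-2\eta)}$.
\item[(ii)] If $U\cap D=\emptyset$, the rows in $U$ all fail with probability at most $4e^{-cn|U|}$.
\end{enumerate}
\end{lemma}
\emph{Proof}: See Appendix~\ref{app:test}.

The exponent in (i) matches Lemma~\ref{lem:info}(a), for all rows at once.

\subsection{The Sampling Rate of FCWC}
The FCWC has parameters $w_0,w_1\in(0,1)$, small $\eta,\mu>0$, and the threshold $\tau$ of~\eqref{eq:adm}. Put $n_1=\lfloor\eta n\rfloor$ and $n_2=n-n_1$. There are four rounds.

\begin{enumerate}
\item \textbf{Comb.} Read the first $n_1$ entries of every row. Label a row $1$ if their mean energy exceeds $\tau$, and $0$ otherwise. Let $\Omega_i$ be the set of rows labeled $i$.
\item \textbf{Alias.} For $i=0,1$, let $\mb Z$ be the last $n_2$ columns of $\kappa^{-i/2}\mb X^{\Omega_i}$, and sample $\mb{AZ}$. If $|\Omega_i|\ge\ell_0(\mu)$, take $\mb A$ from Lemma~\ref{lem:frame} with $u=w_i$. Otherwise take $\mb A=\mb I$ and $u=1$.
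\item \textbf{Correlate.} Sample $\langle\mb V^j,\mb Z^j\rangle$ for every $j\in\Omega_i$. Apply test~\eqref{eq:pass} with $a=a_i$ and with $n_2$ in place of $n$.
\item \textbf{Resample.} Read each failing row in full, and label it $1$ exactly when $\|\mb X^j\|^2>n\tau$. A passing row keeps its label, and its last $n_2$ entries are estimated by $\kappa^{i/2}\mb V^j$.
\end{enumerate}
The output $\hat S$ is the set of rows finally labeled $1$. Neither $S$ nor its size is used in the design.

\begin{theorem}\label{thm:upper}
In model~\eqref{eq:model}, fix $\gamma$, $d\in(0,1]$, admissible exponents and $\epsilon>0$. There are $L_0$ and $n_0$ such that, for all $L\ge L_0$ and $n\ge n_0$, the FCWC with suitable parameters, run on groups of $L_0$ to $2L_0$ channels, meets~\eqref{eq:target}. For every $S$, the bound
\[
m/T\le R^*(\mathcal B)+\epsilon\fn
\]
holds in expectation, and also with probability at least $1-e^{-n(E_m+E_f)}$.
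\end{theorem}
\emph{Proof}: See Appendix~\ref{app:upper}.

Theorems~\ref{thm:lower} and~\ref{thm:upper} establish~\eqref{eq:main}, with no restriction on the relative growth of $n$ and $L$.

\begin{remark}\label{rem:wald}
The numbers $\Phi_0(1)<\Phi_1(1)$ are the two KL divergences between $\CN(0,1)$ and $\CN(0,\kappa)$. By Wald's identity, a scheme that reads individual entries must asymptotically read a fraction $E_m/\Phi_0(1)$ of each vacant row, as in~\cite{MN}. The fraction $\Phi_0^{-1}(E_m)$ is strictly smaller, by concavity. Moreover,
\[
\Phi_0'(0)=\Phi_1'(0)=\gamma^2/\kappa=\Phi_0(1)+\Phi_1(1).
\]
As $E_m\to0$, the saving on vacant rows is therefore the factor $1+\Phi_1(1)/\Phi_0(1)$. It exceeds $2$ at every SNR and grows like $\gamma/\log\gamma$.
\end{remark}

\begin{corollary}\label{cor:seven}
For every $\gamma>0$, every $\mathcal B$ and all $0<E_m=E_f<C(\gamma)$, we have $R^*(\mathcal B)<\fn/7$ when $d=1$. For arbitrary $d$, we have $R^*(\mathcal B)\le\mathcal B+(\fn-\mathcal B)/7$. The constant $1/7$ cannot be replaced by any number below $1-\sqrt3/2\approx0.134$.
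\end{corollary}
\emph{Proof}: See Appendix~\ref{app:seven}.

\subsection{Subbands with Arbitrary Edges}
A central concern of~\cite{XW} is that subbands straddle any prescribed grid. We now remove the grid. List the $nL$ coefficients in order of frequency, with spacing $1/T$. Let the support $\mathcal T$ be a union of at most $N_{\mathrm{sig}}$ intervals, each containing at least $n=BT$ coefficients. Their positions and widths are otherwise arbitrary. The coefficients are independent, $\CN(0,\kappa)$ on $\mathcal T$ and $\CN(0,1)$ elsewhere. Put $\mathcal B=|\mathcal T|/T$.

Fix $B$, $L$ and a tolerance $\delta\in(0,1]$, and let $T\to\infty$. A family of linear converters is \emph{$E$-reliable} if, uniformly in $\mathcal T$,
\begin{itemize}
\item with probability tending to one, the estimate $\hat{\mathcal T}$ contains $\mathcal T$ and lies within distance $\delta B$ of it;
\item the NMSE on $\mathcal T$ tends to zero;
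\item $\PP(|\mathcal T\setminus\hat{\mathcal T}|\ge n)\le e^{-nE}$ for all large $T$.
\end{itemize}
The first two conditions are the enclosure and reconstruction tasks of the DAWC. The third bounds the chance of missing a bandwidth $B$.

\begin{theorem}\label{thm:offgrid}
Fix $\gamma$, $N_{\mathrm{sig}}$, $\delta$ and $0<E<\Phi_0(1)$, and put
\[
R^\circ=\mathcal B+(\fn-\mathcal B)\,\Phi_0^{-1}(E).
\]
On every support with fewer than $N_{\mathrm{sig}}$ subbands, every $E$-reliable family has expected rate at least $R^\circ-3N_{\mathrm{sig}}B-o(1)$. Conversely, for every $\epsilon>0$ and all sufficiently large $L$, some $E$-reliable family has expected rate at most $R^\circ+\epsilon\fn$ on every support, for all large $T$.
\end{theorem}
\emph{Proof}: See Appendix~\ref{app:offgrid}.

In this model the price of blindness is thus proportional to the vacant bandwidth.

\subsection{Estimation of the Power Spectrum}
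Now let row $j$ have independent $\CN(0,e^{\theta_j})$ entries, with $\theta\in\mathbb R^L$ entirely unknown. Define the normalized risk
\[
\mathcal E=\sup_{\theta\in\mathbb R^L}\frac nL\sum_{j=1}^L\E_\theta(\hat\theta_j-\theta_j)^2 .
\]

\begin{theorem}\label{thm:power}
Let $0<\rho\le1$. For all $n$ and $L$, a linear converter with $m\le\rho nL$ has $\mathcal E\ge1/(2\rho-\rho^2)$, and a fixed one has $\mathcal E\ge1/\rho$. Both bounds are attained in the limit $n,L\to\infty$.
\end{theorem}
\emph{Proof}: See Appendix~\ref{app:power}.

\begin{remark}
For small $\rho$, a converter with feedback and $m$ samples estimates the powers as accurately as Nyquist sampling of a shorter window with almost $2m$ samples. No sparsity is involved.
\end{remark}

\section{The Optimal Fixed Converter}
We return to model~\eqref{eq:model}, take $E_m=E_f=E$ and $d=1$, and restrict the maxima defining $P_m$ and $P_f$ to $|S|\le s$.

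\subsection{Definitions and Lemmas}
For $0\le\beta<1$, define the increasing bijection $c_\beta:[0,\gamma]\to[0,1]$ by
\[
c_\beta(g)=\frac g\gamma\Big(1-\beta+\frac{\beta\kappa}{1+g}\Big).
\]
For $0<E\le C(\gamma)$, define the continuous function
\begin{equation}\label{eq:fix}
\rho_{\mathrm{fix}}(E)=\min_{C^{-1}(E)\le g\le\gamma}\frac{E\,c_\beta(g)}{C(g)} .
\end{equation}
After row operations, a fixed converter is a matrix $[\mb A_{(1)},\dots,\mb A_{(L)}]$ with at most $m$ orthonormal rows, where $\mb A_{(j)}$ acts on channel $j$. For $j\notin S$, put
\[
\mb\Gamma_S=\mb I+\gamma\sum_{i\in S}\mb A_{(i)}\mb A_{(i)}^H,\quad
\mb G_{S,j}=\gamma\mb A_{(j)}^H\mb\Gamma_S^{-1}\mb A_{(j)} .
\]
Here $\mb\Gamma_S$ is the covariance of the samples. The $n$ eigenvalues of $\mb G_{S,j}$ lie in $[0,\gamma]$. They are the SNRs that channel $j$ retains after aliasing.

\begin{lemma}\label{lem:sum}
For every fixed converter and $0\le k<L$, there are $S$ with $|S|=k$ and $j\notin S$ such that the eigenvalues $g_i$ of $\mb G_{S,j}$ satisfy $\sum_ic_{k/L}(g_i)\le m/L$.
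\end{lemma}

\begin{lemma}\label{lem:shape}
If $g_1,\dots,g_n\in[0,\gamma]$ and $\sum_iC_t(g_i)\ge nE>0$ for some $t\in(0,1)$, then $\sum_ic_\beta(g_i)\ge n\rho_{\mathrm{fix}}(E)$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:sum}.

\subsection{Main Result for Fixed Converters}
\begin{theorem}\label{thm:fixed}
Fix $\gamma$ and $0<E<C(\gamma)$. Let $\rho_L$ be the infimum of those $\rho$ for which, for all large $n$, some fixed converter with $m\le\rho nL$ has $P_m,P_f\le e^{-nE}$ on the supports with $|S|\le s$. If $L\to\infty$, $s\ge1$ and $s/L\to\beta<1$, then
\[
\rho_L\to\rho_{\mathrm{fix}}(E).
\]
Let $g$ attain the minimum in~\eqref{eq:fix}. The limit is approached by keeping a fraction close to $E/C(g)$ of each channel, splitting it into finitely many teeth, and aliasing each tooth with its own matrix of about $c_\beta(g)L$ rows.
\end{theorem}
\emph{Proof}: See Appendix~\ref{app:fixed}.

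\begin{remark}\label{rem:flat}
Since $\rho_{\mathrm{fix}}(E)\to1$ as $E\uparrow C(\gamma)$, feedback is essential in Corollary~\ref{cor:seven}. The theorem also explains the advantage of a comb. An MWC whose slices are the $L$ channels applies one matrix to all columns of $\mb X$. Each $\mb G_{S,j}$ is then a multiple of the identity, and the same converse forces the limiting fraction to be at least $c_\beta(C^{-1}(E))$. For small $E$ this has order $\sqrt E$, whereas~\eqref{eq:fix} has order $E$.
\end{remark}

\section{Numerical Evaluation}
Table~\ref{tab} evaluates the limiting formulas for a sparse spectrum, $\mathcal B/\fn\to0$. The columns ``MWC'' and ``Entrywise'' are the lower bounds of Remarks~\ref{rem:flat} and~\ref{rem:wald}. The other two are the exact limits~\eqref{eq:fix} and~\eqref{eq:main}. For $E=0.05$, feedback lowers the optimal rate by a factor between $7$ and $13$ at the three SNRs used in~\cite{XW}.

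\begin{table}[h]
\centering
\caption{Required rate as a fraction of $\fn$}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cc|cccc}
\hline
$E$ & SNR & MWC & Best fixed & Entrywise & FCWC\\ \hline
$0.05$ & 0 dB & 0.886 & 0.838 & 0.259 & 0.112\\
$0.05$ & 10 dB & 0.0886 & 0.0638 & 0.0336 & 0.00567\\
$0.05$ & 20 dB & 0.00886 & 0.00638 & 0.0138 & 0.000518\\ \hline
$\uparrow C(\gamma)$ & 0 dB & 1 & 1 & 0.309 & 0.136\\
$\uparrow C(\gamma)$ & 10 dB & 1 & 1 & 0.449 & 0.117\\
$\uparrow C(\gamma)$ & 20 dB & 1 & 1 & 0.585 & 0.080\\ \hline
\end{tabular}
\end{table}

\section{CONCLUSION}
For Gaussian multiband signals with noise at the input, we have found the asymptotically minimal rate of blind sensing over all linear converters. With feedback the limit is~\eqref{eq:main}, and it is reached by correlating each channel with the aliased output. Without feedback, and for equal exponents, a comb followed by aliasing is optimal.

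The results assume unquantized linear samples and, when feedback is used, repeated access to the waveform. Nonlinear devices such as analog square-law detectors lie outside the model. We have not optimized $L_0$ or $n_0$, and the exact limit for a small number of channels remains open.

\appendices

\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
\begin{proof}
Divide each entry by its standard deviation under $\PP$, and stack the results in a standard Gaussian vector $\mb z$. Each sample has the form $\langle\mb a_i,\mb z\rangle$. Let $\mb Q$ be the random orthogonal projection onto the span of $\mb a_1,\dots,\mb a_m$. Given $\mathcal R$, the law of $\mb z$ is $\CN(\mb{Qz},\mb Q^\perp)$. This follows by induction on the number of samples. Given the past, the stopping decision and the next vector are constants, so conditioning on the next sample is ordinary Gaussian conditioning.

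Put $u_i=\E\mb Q_{i,i}$. Then $\sum_iu_i=\E\tr\mb Q\le\E m$. Given $\mathcal R$, we have $\mb z_J\sim\CN(\mb v,\mb M)$, where $\mb v=(\mb{Qz})_J$ and $\mb M$ is the $J\times J$ block of $\mb Q^\perp$. Thus $0\preceq\mb M\preceq\mb I$. Since $\E\|\mb z_J\|^2=|J|$,
\begin{equation}\label{eq:moments}
\E\tr\mb M=|J|(1-u_J),\qquad\E\|\mb v\|^2=|J|u_J .
\end{equation}
The first identity proves (b).

For (a), put $b=a/(1+a)<1$. Then $d\PP'/d\PP=(1+a)^{-|J|}e^{b\|\mb z_J\|^2}$. The likelihood ratio of the transcript is the conditional expectation of this quantity, namely
\[
\frac{\exp\big(b\,\mb v^H(\mb I-b\mb M)^{-1}\mb v\big)}{(1+a)^{|J|}\det(\mb I-b\mb M)} .
\]
Hence the divergence equals
\begin{multline*}
|J|\log(1+a)+\E\log\det(\mb I-b\mb M)\\
-b\,\E\,\mb v^H(\mb I-b\mb M)^{-1}\mb v .
\end{multline*}
By Jensen's inequality and~\eqref{eq:moments}, the second term is at most $|J|\log(1-b(1-u_J))$. For either sign of $b$,
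\[
b(\mb I-b\mb M)^{-1}-b\mb I=b^2\mb M(\mb I-b\mb M)^{-1}\succeq0,
\]
so the third term is at most $-b|J|u_J$. Part (a) follows from
\begin{equation}\label{eq:ab}
(1+a)\big(1-b(1-u)\big)=1+au .
\end{equation}

For (c), the variance of $\|\mb z_J\|^2$ is $|J|$, and its conditional variance is $\tr\mb M^2+2\mb v^H\mb{Mv}$. The variance of its conditional mean is therefore
\[
|J|-\E\tr\mb M^2-2\E\,\mb v^H\mb{Mv}\le|J|-|J|(1-u_J)^2 .
\]
For a fixed converter, $\mb M$ is constant and $\E\,\mb{vv}^H=\mb I-\mb M$. The left side then equals $\tr(\mb I-\mb M)^2\le|J|u_J$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:frame} and~\ref{lem:test}}\label{app:test}
\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Keep each row of the unitary $\ell\times\ell$ Fourier matrix independently with probability $u$. Then $\E\mb Q=u\mb I$, and the diagonal of $\mb Q$ is constant. Each entry of $\mb Q$ is an average of $\ell$ independent Bernoulli variables multiplied by unimodular constants. By Hoeffding's inequality, \eqref{eq:flat} fails with probability at most $4\ell^2e^{-\ell\mu^2}$, which is below one for large $\ell$.
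\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For (i), consider one column $\mb z\sim\CN(0,\mb R)$, with $\mb R$ diagonal. Let $\mb R'$ be $\mb R$ with its diagonal entries in $U$ replaced by one. Since $(1+a)^{-1}+b=1$, multiplying the density of $\mb z$ by $e^{-b\|\mb z^U\|^2}$ gives $(1+a)^{-|U|}$ times the density of $\CN(0,\mb R')$. Let $\mb W$ be the $U\times U$ block of $\mb Q^\perp\mb R'\mb Q^\perp$. Provided that $\mb I-b\mb W\succ0$, we obtain
\begin{equation}\label{eq:mgf}
\E\,e^{-b(\|\mb z^U\|^2-\|(\mb Q^\perp\mb z)^U\|^2)}
=\frac{(1+a)^{-|U|}}{\det(\mb I-b\mb W)} .
\end{equation}
For $j,k\in U$,
\[
\mb W_{j,k}=\mb Q^\perp_{j,k}+\sum_{i\in D\setminus U}(\mb R_{i,i}-1)\mb Q_{j,i}\mb Q_{i,k}.
\]
Thus $\mb W$ is within $K(\mu+|a|K\mu^2)$ of $(1-u)\mb I$ in operator norm. For small $\mu$, all eigenvalues of $\mb I-b\mb W$ are at least $e^{-\eta}(1-b(1-u))>0$. By~\eqref{eq:ab}, the value of~\eqref{eq:mgf} is at most $(e^\eta/(1+au))^{|U|}$.

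Multiply these bounds over the $n$ independent columns. If all rows in $U$ pass, then $b\sum_{j\in U}\Delta_j\le n|U|(bu+\eta)$. By~\eqref{eq:Delta} and Markov's inequality, this has probability at most
\[
\exp\big(n|U|\,[\,bu+2\eta-\log(1+au)\,]\big),
\]
which proves (i).

For (ii), each $j\notin D$ satisfies
\[
|\E\Delta_j-nu|\le n(\mu+|a|K\mu^2)\le n\eta/(2|b|)
\]
when $\mu$ is small. If all rows in $U$ fail, then either $\|\mb Z^U\|^2$ or $\|(\mb Q^\perp\mb Z)^U\|^2$ differs from its mean by at least $n|U|\eta/(4|b|)$. Each is the squared norm of a Gaussian vector of dimension $n|U|$. It is therefore a sum of $n|U|$ independent exponential variables, possibly degenerate, with means at most $\max\{1,1+a\}$. Bernstein's inequality gives (ii), with $c$ depending only on $a$ and $\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
\emph{Parameters.} Choose $w_0,w_1<1$ larger than $\Phi_0^{-1}(E_m)$ and $\max\{\Phi_1^{-1}(E_f),1-d\}$, respectively, by less than $\epsilon$. Choose $\eta<\min\{\epsilon,1/2\}$ such that
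\begin{equation}\label{eq:slack}
\begin{split}
(1-\eta)(\Phi_0(w_0)-2\eta)&>E_m,\\
(1-\eta)(\Phi_1(w_1)-2\eta)&>E_f .
\end{split}
\end{equation}
There is a $c>0$ such that, for large $n$, each first-round label is wrong with probability at most $e^{-cn}$, and the bound of Lemma~\ref{lem:test}(ii) for $n_2$ columns is at most $4e^{-cn|U|}$. Fix an integer $K>(E_m+E_f)/c$. Then take $\mu<\min\{\epsilon,w_1-1+d\}$ small enough for Lemma~\ref{lem:test}. Put $L_0=\lceil(4K+2\ell_0)/\epsilon\rceil$, and first suppose that $L_0\le L\le2L_0$.

The first-round labels are independent of each other and of the last $n_2$ columns. Given the labels, a correctly labeled row of $\mb Z$ has variance $1$, and a wrongly labeled row in $\Omega_i$ has variance $1+a_i$. Hence Lemma~\ref{lem:test} applies whenever fewer than $K$ labels are wrong. Call a run \emph{bad} if at least $K$ labels are wrong, or if at least $K$ correctly labeled rows of one $\Omega_i$ fail. A union bound shows that a bad run has probability at most
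\[
\zeta_n=9(2L_0)^Ke^{-cKn}=o\big(e^{-n(E_m+E_f)}\big).
\]

\emph{Errors.} A row $j\in S$ is missed only if the run is bad, or it passes in $\Omega_0$ with fewer than $K$ wrong labels, or $\|\mb X^j\|^2\le n\tau$. Therefore
\[
P_m\le\zeta_n+e^{-n_2(\Phi_0(w_0)-2\eta)}+e^{-n\psi(\tau/\kappa)} .
\]
This includes the case $u=1$, because $\Phi_0$ is increasing. By~\eqref{eq:adm} and~\eqref{eq:slack}, $P_m\le e^{-nE_m}$ for large $n$. The same argument with $\Phi_1(w_1)$ and $\psi(\tau)$ bounds $P_f$.

\emph{Reconstruction.} The squared error in a row $j\in\Omega_i$ is either zero or $\kappa^i\|(\mb Q^\perp\mb Z)^j\|^2$. Given the labels, the latter has mean at most $n\kappa\mb Q^\perp_{j,j}$. Hence $\mathrm{NMSE}\le1-w_1+\mu+e^{-cn}\le d$ for large $n$.

\emph{Rate.} In a run that is not bad, $|\Omega_1|$ differs from $|S|$ by at most $K$, and at most $3K$ rows fail. Adding the four rounds gives, for $n\ge1/\epsilon$,
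\begin{align*}
m/n&\le w_0(L-|S|)+w_1|S|\\
&\quad+(\eta+\mu+1/n)L+4K+2\ell_0\\
&\le R^*(\mathcal B)/B+5\epsilon L .
\end{align*}
Every run has $m\le3nL$.

For general $L\ge L_0$, use separate groups of $L_0$ to $2L_0$ rows. The error bounds hold row by row, and $R^*$ is additive over the groups. The expected fraction of rows in bad groups is at most $\zeta_n$. By Markov's inequality, this fraction exceeds $\epsilon$ with probability at most $\zeta_n/\epsilon$. Both rate claims follow with $8\epsilon$ in place of $\epsilon$, which suffices.
\end{proof}

\section{Proof of Corollary~\ref{cor:seven}}\label{app:seven}
\begin{proof}
We have $\Phi_1\ge\Phi_0$, because
\[
\Phi_1'(u)=\frac{\gamma^2(1-u)}{\kappa-\gamma u}\ge\frac{\gamma^2(1-u)}{\kappa(1+\gamma u)}=\Phi_0'(u).
\]
It thus suffices to show that $\Phi_0(1/7)\ge C_t(\gamma)$ for all $t\in(0,1)$. Both sides vanish at $\gamma=0$. By the Cauchy--Schwarz inequality,
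\[
\partial_\gamma C_t(\gamma)=\frac\gamma\kappa\Big(\frac1t+\frac\kappa{1-t}\Big)^{-1}\le\frac{\gamma}{\kappa(1+\sqrt\kappa)^2},
\]
whereas $\partial_\gamma\Phi_0(1/7)=\gamma(7\kappa+6)/(7\kappa^2(\kappa+6))$. The latter is larger, since with $\sqrt\kappa=1+x$,
\[
(7\kappa+6)(1+\sqrt\kappa)^2-7\kappa(\kappa+6)=3-4x+13x^2+14x^3,
\]
which is positive for $x\ge0$.

As $\gamma\to0$, we have $\Phi_i(u)=\gamma^2(2u-u^2)/2+O(\gamma^3)$ and $C(\gamma)=\gamma^2/8+O(\gamma^3)$. Hence $\Phi_i^{-1}(C(\gamma))\to1-\sqrt3/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:offgrid}}\label{app:offgrid}
\begin{proof}
\emph{Lower bound.} The complement of $\mathcal T$ has at most $N_{\mathrm{sig}}$ gaps. Remove $n$ coefficients from both ends of each gap, and pack the rest with disjoint intervals $J$ of $n$ coefficients. They cover a bandwidth of at least $\fn-\mathcal B-3N_{\mathrm{sig}}B$. Each $\mathcal T\cup J$ is an allowed support. The event $\hat{\mathcal T}\cap J=\emptyset$ has probability $1-o(1)$ under $\mathcal T$, and at most $e^{-nE}$ under $\mathcal T\cup J$. As in Theorem~\ref{thm:lower}, Lemma~\ref{lem:info} gives $u_J\ge\Phi_0^{-1}(E)-o(1)$ and $u_{\mathcal T}\ge1-o(1)$. Summing proves the bound.

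\emph{Construction.} Take $w_0<1$ slightly above $\Phi_0^{-1}(E)$. Choose $\eta$ small and an integer $k\ge3/\delta$ so large that, with $k'=k-2N_{\mathrm{sig}}$,
\begin{equation}\label{eq:k}
(k'/k)(1-\eta)(\Phi_0(w_0)-2\eta)>E .
\end{equation}
Cut the spectrum into rows of $n'=\lfloor n/k\rfloor$ consecutive coefficients, padding the last row with simulated noise. The number of rows stays bounded as $T\to\infty$. Call a row \emph{full} if it lies in $\mathcal T$, \emph{empty} if it misses $\mathcal T$, and \emph{mixed} otherwise. At most $2N_{\mathrm{sig}}$ rows are mixed.

Run round 1 with any $\tau\in(1,\kappa)$, and rounds 2 and 3 on $\Omega_0$ only. Let $\hat{\mathcal T}$ consist of the rows in $\Omega_1$, the failing rows, and the immediate neighbors of both. Read $\hat{\mathcal T}$ in full and output zero elsewhere.

\emph{Miss probability.} Full rows fall into $\Omega_0$ independently, each with probability exponentially small in $n'$. We can therefore choose $K$, independently of $L$, such that the set $D$ of nonempty rows of $\Omega_0$ has more than $K$ elements with probability $o(e^{-nE})$. Choose $\mu$ small enough for Lemma~\ref{lem:test} with this $K$. If $n$ coefficients of $\mathcal T$ are missed, then at least $k'$ full rows lie in $\Omega_0$ and pass. When $|D|\le K$, there are at most $2^K$ sets of $k'$ such rows. By Lemma~\ref{lem:test}(i) and~\eqref{eq:k}, the total probability is $o(e^{-nE})$.

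\emph{Enclosure and rate.} With probability tending to one, uniformly in $\mathcal T$, all full rows lie in $\Omega_1$, and all empty rows lie in $\Omega_0$ and pass. Here we use Lemma~\ref{lem:test}(ii). Since $k\ge3$, every mixed row is adjacent to a full row. Hence $\hat{\mathcal T}$ contains $\mathcal T$ and extends beyond it by at most $2n'\le\delta n$ coefficients at each edge. The reconstruction on $\mathcal T$ is then exact, so the NMSE tends to zero by the Cauchy--Schwarz inequality. On the same event,
\begin{align*}
m/T\le{}&\mathcal B+w_0(\fn-\mathcal B)+(\eta+\mu)\fn\\
&+O\big((N_{\mathrm{sig}}+\ell_0)B\big)+o(1).
\end{align*}
In every run $m/T=O(\fn)$. The parameters were chosen independently of $L$, and $B=\fn/L$, so the claim follows for large $L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}
\begin{proof}
\emph{Lower bounds.} We follow the proof of the van Trees inequality~\cite{GL}. Assume $\mathcal E<\infty$, and draw the $\theta_j$ independently from the real Gaussian law with mean zero and variance $\lambda^2$. The derivative in $\theta_j$ of the joint log-density of $(\theta,\mb X)$ is
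\[
\xi_j=e^{-\theta_j}\|\mb X^j\|^2-n-\theta_j/\lambda^2 .
\]
Integration by parts gives $\E[(\hat\theta_j-\theta_j)\xi_j]=1$. This remains true with $\bar\xi_j=\E[\xi_j\mid\mathcal R,\theta]$ in place of $\xi_j$. Apply Lemma~\ref{lem:info}(c) for each $\theta$. Since $2u-u^2$ is increasing and concave on $[0,1]$,
\[
\sum_j\E\bar\xi_j^2\le nL(2\rho-\rho^2)+L/\lambda^2 .
\]
The Cauchy--Schwarz inequality gives $L^2\le(L\mathcal E/n)\sum_j\E\bar\xi_j^2$. Let $\lambda\to\infty$. For fixed converters, the same argument has $\rho$ in place of $2\rho-\rho^2$.

\emph{Upper bounds.} A fixed converter reads $\lfloor\rho n\rfloor$ entries per row and takes the logarithm of their mean energy. This gives $\mathcal E\to1/\rho$.

With feedback, fix a small $\eta$ and read the first $n_1=\lfloor\eta n\rfloor$ entries of each row. Let $\tilde\sigma_j^2$ be their energy divided by $n_1-1$. The ratios $r_j=e^{\theta_j}/\tilde\sigma_j^2$ are independent inverse gamma variables with mean $1$ and variance $1/(n_1-2)$. Let $\mb Z^j$ be the other $n_2$ entries divided by $\tilde\sigma_j$. Take $\mb A$ from Lemma~\ref{lem:frame} with $\ell=L$, $u=\rho-3\eta$ and $\mu=\eta$, and measure all $\Delta_j$ in~\eqref{eq:Delta}. For $n\ge1/\eta$, this uses at most $\rho nL$ samples in total. With $q=p/L$ and $h=2q-q^2$, set
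\[
\hat\theta_j=\log\tilde\sigma_j^2+(\Delta_j/n_2-q)/h .
\]
Let $\mb e_j$ be the $j$-th unit vector. Each column $\mb z$ contributes $\mb z^H\mb{Hz}$ to $\Delta_j$, where $\mb H=\mb e_j\mb e_j^H-\mb Q^\perp\mb e_j\mb e_j^H\mb Q^\perp$. Direct calculation gives $\tr\mb H=q$, $\tr\mb H^2=\mb H_{j,j}=h$, and $\mb H_{k,k}=-|\mb Q_{j,k}|^2$ for $k\ne j$. Consequently,
\begin{align*}
\hat\theta_j-\theta_j={}&\frac{\Delta_j-\E[\Delta_j\mid r]}{n_2h}+(r_j-1-\log r_j)\\
&-\frac1h\sum_{k\ne j}|\mb Q_{j,k}|^2(r_k-1).
\end{align*}
We have $\Var(\Delta_j\mid r)=n_2\sum_{i,k}|\mb H_{i,k}|^2r_ir_k$, whose mean is at most $n_2h(1+1/(n_1-2))$. Also $\sum_{k\ne j}|\mb Q_{j,k}|^4\le\eta^2$. The root mean squares of the three terms are therefore at most
\[
\frac{1+o(1)}{\sqrt{n_2h}},\qquad O(1/n_1),\qquad\frac{\eta}{h\sqrt{n_1-2}},
\]
uniformly in $\theta$ and $L\ge\ell_0(\eta)$. Multiply by $\sqrt n$, let $n\to\infty$, and then let $\eta\to0$.
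\end{proof}

\section{Proofs of Lemmas~\ref{lem:sum} and~\ref{lem:shape}}\label{app:sum}
\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We may assume that the converter has exactly $m$ orthonormal rows. Then
\[
\mb\Gamma_S=\sum_{j\notin S}\mb A_{(j)}\mb A_{(j)}^H+\kappa\sum_{j\in S}\mb A_{(j)}\mb A_{(j)}^H .
\]
For $j\in S$, the matrix inversion lemma gives $\gamma\mb A_{(j)}^H\mb\Gamma_S^{-1}\mb A_{(j)}=\mb G(\mb I+\mb G)^{-1}$ with $\mb G=\mb G_{S\setminus\{j\},j}$. Let $\E_k$ average uniformly over $|S|=k$, over $j\notin S$, and over the eigenvalues $g$ of $\mb G_{S,j}$. Expanding $m=\tr(\mb\Gamma_S^{-1}\mb\Gamma_S)$ and averaging over $|S|=k$ gives
\begin{equation}\label{eq:sumrule}
\frac m{nL}=\Big(1-\frac kL\Big)\E_k\frac g\gamma+\frac kL\,\frac\kappa\gamma\,\E_{k-1}\frac g{1+g},
\end{equation}
where the last term is absent for $k=0$. Enlarging $S$ decreases $\mb G_{S,j}$, and hence each of its ordered eigenvalues. Replacing $\E_{k-1}$ by $\E_k$ thus yields $\E_kc_{k/L}(g)\le m/(nL)$. Some pair $(S,j)$ does not exceed this average.
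\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
Let $F=C_t\circ c_\beta^{-1}$ on $[0,1]$. Up to a positive constant factor, $1/F'(c_\beta(g))$ equals
\[
(1-\beta)\Big(\frac1g+1+t+tg\Big)+\beta\kappa\Big(\frac tg+\frac{1-t}{g(1+g)}\Big).
\]
This is strictly convex in $g$ and tends to infinity as $g\to0$. Hence $F'$ rises from zero and then possibly falls.

Let $x^*$ maximize $F(x)/x$ on $(0,1]$. If $x^*<1$, then $F'(x^*)=F(x^*)/x^*$, so $x^*$ lies beyond the peak of $F'$. In either case, the function equal to $xF(x^*)/x^*$ up to $x^*$, and to $F(x)$ afterwards, is a concave majorant of $F$.

Put $r=\frac1n\sum_ic_\beta(g_i)$ and $g=c_\beta^{-1}(\max\{r,x^*\})$. Jensen's inequality gives $E\le rC_t(g)/c_\beta(g)\le rC(g)/c_\beta(g)$. Since $r\le c_\beta(g)$, we have $C(g)\ge E$. Thus $r\ge Ec_\beta(g)/C(g)\ge\rho_{\mathrm{fix}}(E)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}
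\begin{proof}
\emph{Lower bound.} Take $(S,j)$ from Lemma~\ref{lem:sum} with $k=s-1$. After a linear change of variables, testing $S$ against $S\cup\{j\}$ amounts to testing $\prod_i\CN(0,1)$ against $\prod_i\CN(0,1+g_i)$. Call the densities $p_0$ and $p_1$. For large $n$ they must differ. Let $t\in(0,1)$ maximize $\sum_iC_t(g_i)$.

Under the law proportional to $p_0^tp_1^{1-t}$, the log-likelihood ratio $\Lambda$ has mean zero and variance at most $n\gamma^2$. Since $\min\{p_0,p_1\}\ge p_0^tp_1^{1-t}e^{-|\Lambda|}$, Jensen's inequality gives
\[
P_m+P_f\ge\int\min\{p_0,p_1\}\ge e^{-\sum_iC_t(g_i)-\gamma\sqrt n}.
\]
Hence $\sum_iC_t(g_i)\ge n(E-o(1))$. Because $|c_{k/L}-c_\beta|\le|k/L-\beta|$, Lemmas~\ref{lem:sum} and~\ref{lem:shape} give $\rho_L\ge\rho_{\mathrm{fix}}(E)-|k/L-\beta|$.

\emph{Construction.} Let $g$ attain the minimum in~\eqref{eq:fix}, and put $\alpha=E/C(g)\le1$. If $g=\gamma$, then $\alpha<1$, and energy detection on a fraction slightly above $\alpha$ of each row suffices.

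Otherwise fix $g_+\in(g,\gamma)$ and put $p=\lceil c_\beta(g_+)L\rceil$. Consider one column of $\mb X$, sampled with the first $p$ rows of a Haar unitary matrix. Let $\mb a_j$ be the columns of this $p\times L$ matrix. The scalar $g_{S,j}=\gamma\mb a_j^H\mb\Gamma_S^{-1}\mb a_j$ is a $2\gamma\kappa$-Lipschitz function of the unitary matrix in Frobenius norm. A $1$-Lipschitz function of a Haar unitary matrix of order $L$ deviates from its mean by $x$ with probability at most $2e^{-cLx^2}$, where $c$ is an absolute constant~\cite{MM}. Thus $g_{S,j}$ has variance $O(1/L)$.

Its mean $\bar g_k$ depends only on $k=|S|$. For $i\notin S\cup\{j\}$, the matrix inversion lemma gives
\[
0\le g_{S,j}-g_{S\cup\{i\},j}\le\gamma^2|\mb a_j^H\mb\Gamma_S^{-1}\mb a_i|^2 .
\]
The right side sums over $i$ to at most $\gamma^2$. Hence $0\le\bar g_{k-1}-\bar g_k\le\gamma^2/(L-k)$. Taking expectations in~\eqref{eq:sumrule} with $n=1$ and $k=s$ now gives $c_\beta(\bar g_s)=p/L+o(1)$. Therefore $\bar g_k\ge\bar g_s\to g_+$ for all $k\le s$.

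Let $S\ne S'$ with $|S|\le|S'|\le s$, and pick $j\in S'\setminus S$. Put $g'=g_{S,j}$ and $g''=g_{S'\setminus\{j\},j}$. Apply the filter $\mb w=\mb\Gamma_S^{-1}\mb a_j$ to the samples. Its output has variance $g'/\gamma$ under $S$. Under $S'$, the Cauchy--Schwarz inequality shows that the variance is
\[
\mb w^H\mb\Gamma_{S'\setminus\{j\}}\mb w+\gamma|\mb w^H\mb a_j|^2\ge\frac{g'}\gamma\Big(\frac{g'}{g''}+g'\Big).
\]
Since $|S'\setminus\{j\}|\ge|S|-1$, we have $\E g''\le\E g'+o(1)$. The ratio of the two variances is thus at least $1+g_+-o(1)$ with probability $1-o(1)$, uniformly over the pairs.

Let $t$ be optimal for $C(g_+)$, and let $p_S$ be the density of the samples of one column. The quantity $-\log\int p_S^tp_{S'}^{1-t}$ is nonnegative and cannot increase under filtering. As $C_t$ is increasing, its expectation exceeds $C(g)$ for all pairs once $L$ is large.

Fix such an $L$. By the law of large numbers, some finite list of matrices has an average exponent above $C(g)$ for each of the finitely many pairs. Keep $\lfloor\alpha n\rfloor$ columns, and assign an equal share of them, up to rounding, to each matrix in the list. The Chernoff bound and a union bound show that maximum likelihood detection errs with probability at most $2^Le^{-nE'}$ for some $E'>\alpha C(g)=E$ and all large $n$. Thus $\rho_L\le\alpha p/L$. Let $L\to\infty$ and then $g_+\downarrow g$.
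\end{proof}

\end{document}
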